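# When Does the Initialization Decide a Total Variation Completion? A Phase Transition for the Shrinkage Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao, Huang and Needell complete a tensor by an iteration that soft-thresholds the Laplacian divided by the gradient norm, and they start it from weighted HOSVD to save time. We ask whether the initialization also changes the answer. For tensors of order $n$ and side $N$, there is an all-or-nothing transition at sampling rates of order $(\log N)^{-n}$. Above it, every fixed point is close to the true image. Below it, every image with the same range of gray levels is a limit of fixed points, and zero filling returns a constant. For shrinkage thresholds $\lambda\le 1/4$ we locate the transition exactly for regular grids of every order and for randomly sampled matrices. In the latter case it is a continuum percolation threshold.

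## I. Introduction

Images and videos are stored as tensors, and their missing entries are often filled in by local smoothing. The total variation (TV) algorithm of Chao, Huang and Needell [1] is of this kind. They compare zero filling with a weighted HOSVD initialization and find that the second needs fewer iterations. This treats the initialization as a matter of speed. However, their iteration has a continuum of fixed points, and these need not minimize the total variation.

In this work we determine when the choice among the fixed points matters. Each fixed point is the expected value of the first sample hit by a random walk with a bounded drift. A suitable drift steers the walk between the samples over exponentially long distances. We compute the exponent and obtain error bounds for every deterministic pattern, from which the transitions follow.

## II. Tensor Completion Problem

### A. Preliminaries and Notations

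Fix $n\ge2$ and $0<\lambda<1$. Tensors are indexed by *sites* $x\in[N]^n$ and are identified with step functions on $Q=[0,1]^n$. The true tensor is $\mathcal T(x)=f(x/N)$, where $f:Q\to[0,1]$ is continuous. We write $|\cdot|$ for the Euclidean norm and set
$$\nabla_i\mathcal X(x)=\mathcal X(x+e_i)-\mathcal X(x),\qquad \Delta\mathcal X(x)=\sum_{|y-x|=1}\big(\mathcal X(y)-\mathcal X(x)\big).$$
Positive constants $c,C$ may change from line to line but do not depend on $N$.

**Definition 1 (Completion).** A sampling pattern is a set $\Omega\subseteq[N]^n$ containing the *frame*, the sites with a coordinate in $\{1,N\}$. Boundary conventions therefore play no role. A completion is a tensor with entries in $[0,1]$ that equals $\mathcal T$ on $\Omega$.

**Definition 2 (Escape cost).** For $\theta,z\in\mathbb R^n$, let
$$H(\theta)=\sum_i(2\cosh\theta_i-2)-\lambda\Big(\sum_i(e^{\theta_i}-1)^2\Big)^{1/2},$$
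$$K=\{H\le0\},\qquad \rho(z)=\max_{\theta\in K}\theta\cdot z .$$
Put $r_-=\log(1+\lambda)$ and $r_+=\lambda/\sqrt{1-\lambda}$. Let $s_\lambda=1$ if $\lambda\le1/4$, and $s_\lambda=r_-/r_+$ otherwise.

Lemma 2 will show that $r_-|z|\le\rho(z)\le r_+|z|$.

**Definition 3 (Exposure).** A path is a sequence of neighboring sites. The exposure of a path $\gamma$ to a set $Z$ is
$$E_s(\gamma,Z)=\sum_{y\in\gamma}e^{-s\,d(y,Z)},\qquad d(y,Z)=\min_{z\in Z}\rho(z-y).$$

**Definition 4 (Opaque and transparent patterns).** Consider a sequence of patterns $\Omega=\Omega_N$.

- It is *opaque* if, for some $s>1$ and every $\delta>0$, the least $E_s(\gamma,\Omega)$ over paths of diameter at least $\delta N$ tends to infinity.
- It is *transparent* if every site is within $o(N)$ of $\Omega$, and there are $s\in(0,s_\lambda)$ and sets $A_N$ of $(1-o(1))N^n$ sites with the following property. Uniformly in $x,y\in A_N$, some path from $x$ to $y$ has diameter at most $|x-y|+o(N)$ and $E_s(\gamma,\Omega)=o(1)$.

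**Definition 5 (Reconstruction [2]).** For continuous $g$ on $Q$, let
$$R^-g(\xi)=\sup_\pi\min\{f(\zeta),\min_\pi g\},\qquad R^+g(\xi)=\inf_\pi\max\{f(\zeta),\max_\pi g\},$$
where $\pi$ runs over the curves in $Q$ starting at $\xi$, and $\zeta$ is the endpoint of $\pi$.

Thus $R^-$ cuts off the peaks of $g$ that $f$ does not reach, and $R^+$ fills the corresponding pits. Clearly
$$\min(f,g)\le R^-g\le g\le R^+g\le\max(f,g).$$
Prepending a segment to $\pi$ shows that $R^\pm g$ are continuous.

### B. Problem Statement

Algorithm 1 of [1] keeps the observed entries and updates the others by
$$\mathcal X^{k+1}=\mathcal X^k+h_k\,\mathrm{shrink}\Big(\frac{\Delta\mathcal X^k}{|\nabla\mathcal X^k|},\lambda\Big),\tag{1}$$
where $\mathrm{shrink}(t,\lambda)=\mathrm{sign}(t)(|t|-\lambda)_+$. Reading $0/0$ as $0$, its *fixed points* are the completions with
$$|\Delta\mathcal X|\le\lambda|\nabla\mathcal X|\quad\text{off }\Omega.\tag{2}$$

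**Example 1.** Let $u$ be the only missing entry of
$$\begin{bmatrix}0&1&0\\0&u&0\\0&0&0\end{bmatrix}.$$
The isotropic TV is $(1+\sqrt2)|u|+\sqrt{1+(1-u)^2}$ plus a constant, which is least at $u=0$. The fixed points are $1/(4+\sqrt2\lambda)\le u\le1/(4-\sqrt2\lambda)$.

**Question 1.** For which patterns is every fixed point close to $\mathcal T$?

**Question 2.** For sparser patterns, how does the output depend on the initialization?

## III. Related Work

Cai, Choi and Wei [3, Theorem 2.5] study exact solutions of
$$\min_{\mathcal X}\ \|\mathcal X\|_{TV}\quad\text{s.t.}\quad\mathcal X_\Omega=\mathcal T_\Omega$$
with anisotropic TV. If $\|\mathcal T\|_{TV}=O(N^{n-1})$, their bound gives consistency at random sampling rates $p\gg N^{-1}\log^3N$. For $\lambda=0$, condition (2) is harmonic interpolation. Calder, Slepčev and Thorpe [4] show by random walk methods that, on random geometric graphs, this needs a sampling rate of about the squared mesh size. Our results show that any fixed $\lambda>0$ raises the required rate far above both. We know of no earlier analysis of the fixed points of (1).

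Several ideas come from elsewhere. Representing (2) by a controlled walk is standard [5], and exponential barriers appear for the biased infinity Laplacian in [6]. Walks among random obstacles with a constant bias are studied in [7], whereas our bias adapts to the obstacles. The term exposure comes from sensor networks [8]. Lemma 3 adapts known percolation arguments [10], [11].

## IV. TV Minimization Algorithm

Formula (1) is undefined where $\nabla\mathcal X^k=0\ne\Delta\mathcal X^k$, and this already occurs with zero filling. We therefore cap the step at the usual stability scale. Off $\Omega$, we set
$$\mathcal X^{k+1}=\mathcal X^k+\tau_k\,\mathrm{shrink}(\Delta\mathcal X^k,\lambda|\nabla\mathcal X^k|),\qquad \tau_k=\min\Big\{\frac{h_k}{|\nabla\mathcal X^k|},\frac1{3n}\Big\}.\tag{3}$$
Here $h_k>0$, $\sum h_k=\infty$, and $\mathcal X^0$ is a completion. This equals (1) wherever $|\nabla\mathcal X^k|\ge3nh_k$, and it has the same fixed points. An affine change of gray levels only rescales $h_k$, so $[0,1]$ may be replaced by any bounded interval.

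Write
$$L_b=\Delta+b\cdot\nabla,\qquad Fv=\Delta v-\lambda|\nabla v|=\min_{|b|\le\lambda}L_bv .$$
For a field $b(x)$ with $|b|\le\lambda$, the operator $L_b$ generates a continuous-time walk $Y$. It jumps by $e_i$ at rate $1+b_i\ge1-\lambda$ and by $-e_i$ at rate $1$.

Condition (2) says that $L_b\mathcal X=0$ off $\Omega$ for some such field. Hence fixed points obey the maximum principle off $\Omega$, and
$$\mathcal X(x)=\mathbb E_x\mathcal T(Y_\sigma),\tag{4}$$
where $\sigma$ is the hitting time of $\Omega$.

**Lemma 1.** *If $\mathcal X^k\le v$, $x\notin\Omega$ and $Fv(x)\le0$, then $\mathcal X^{k+1}(x)\le v(x)$. The iterates converge to a fixed point $\mathcal X^\infty$.*

*Proof.* Let $\mathcal S^k$ be the shrinkage term in (3). We may assume $\mathcal S^k(x)>0$, so that $\mathcal S^k(x)=F\mathcal X^k(x)$. Choose $b$ with $L_bv(x)\le0$. Since $I+\tau_kL_b$ has nonnegative coefficients, at $x$ we get
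$$\mathcal X^{k+1}\le(I+\tau_kL_b)\mathcal X^k\le(I+\tau_kL_b)v\le v.$$
The same applies to $-\mathcal X^k$. So the iterates stay in $[0,1]$, and $\|\mathcal X^k-\mathcal X\|_\infty$ is nonincreasing for every fixed point $\mathcal X$.

Let $J$ be half the sum of the squared differences across edges. Then
$$J(\mathcal X+\mathcal D)\le J(\mathcal X)-\langle\Delta\mathcal X,\mathcal D\rangle+2n\|\mathcal D\|_F^2$$
when $\mathcal D_\Omega=0$. Thus step $k$ lowers $J$ by at least $\frac13\sum_{x\notin\Omega}\tau_k(\mathcal S^k)^2$. Since $\sum_k\min_x\tau_k=\infty$, a subsequence converges to a fixed point. The distance to that point is nonincreasing, so the whole sequence converges. ∎

Exponentials satisfy $Fe^{\theta\cdot x}=H(\theta)e^{\theta\cdot x}$, which explains Definition 2.

**Lemma 2.** *We have $H<0$ for $0<|\theta|<r_-$, and $K\subseteq\{|\theta|\le r_+\}$. If $\lambda\le1/4$, then $K$ is convex, $H<0$ on $\operatorname{int}K\setminus\{0\}$, and*
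$$\rho(z',z_n)\ge\rho(z',0)=\max\{\theta'\cdot z':(\theta',0)\in K\}.\tag{5}$$

*Proof.* Put $u_i=e^{\theta_i}-1$. Then $H=A-\lambda B$, where $A=\sum u_i^2/(1+u_i)$ and $B=|u|$.

If $|\theta|=r$, then $A\le2\cosh r-2$ and $A\le e^rB^2$. Multiplying gives $A\le(e^r-1)B$, which proves the first claim. On $K$ we have $B^2/(1+B)\le A\le\lambda B$. Hence $B\le\lambda/(1-\lambda)$ and $|\theta|^2\le A\le r_+^2$.

Now let $\lambda\le1/4$, and let $\theta\ne0$ be a zero of $H$. We have $\theta\cdot\nabla A\ge2A$ and
$$\theta\cdot\nabla B=B^{-1}\sum u_i(1+u_i)\log(1+u_i)\le B(1+B).$$
So $\theta\cdot\nabla H\ge\lambda B(1-B)>0$. Each ray therefore meets $\{H=0\}\setminus\{0\}$ exactly once, transversally.

With $\mu=\lambda/B$, the Hessian of $H$ at $\theta$ is a positive semidefinite rank-one matrix plus the diagonal matrix with entries
$$(1+u_i)\big[1+(1+u_i)^{-2}-\mu(1+2u_i)\big].$$
Let $c_\pm=\max_j(\pm u_j)_+/B$, so that $c_+^2+c_-^2\le1$. From $\mu=A/B^2$ we get
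$$\mu-1=B^{-2}\sum_j\frac{u_j^2}{1+u_j}(-u_j)\le\lambda c_- .$$
Hence
$$\mu(1+2u_i)-1\le\lambda(c_-+2c_+)\le\sqrt5\,\lambda<(1-\lambda)^2\le(1+u_i)^{-2}.$$
The Hessian is thus positive definite on $\partial K$. A star-shaped body with a smooth, positively curved boundary is convex.

Finally, $\partial_nH=0$ when $\theta_n=0$. At the maximizer on the right of (5), the outer normal of $K$ therefore points along $(z',0)$. That point also maximizes over all of $K$, and (5) follows. ∎

## V. Main Results

We first give two bounds for an arbitrary deterministic pattern. They do not use the continuity of $f$, and their constants depend only on $n,\lambda,s$.

**Theorem 1 (Exposure bounds).**

*(a) Let $s>1$. Let $D$ be the least $E_s(\gamma,\Omega)$ over paths from $x$ to a site at distance more than $\ell$. Every fixed point satisfies*
$$|\mathcal X(x)-\mathcal T(x)|\le\max_{|y-x|\le\ell}|\mathcal T(y)-\mathcal T(x)|+Ce^{-cD}.$$

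*(b) Let $0<s<s_\lambda$ and $t\ge0$, and let $\gamma$ be a path from $x$ to a site of $\Omega$. For every $k$,*
$$\mathcal X^k(x)\le t+C\sum_{y\in\gamma}\max_z\,(\mathcal X^0(z)-t)_+e^{-s\rho(z-y)}\le t+C\,E_s(\gamma,\{\mathcal X^0>t\}).$$

For $\lambda\le1/4$ the two ranges of $s$ meet at $1$, which is why the transitions below are sharp. The next theorem describes the two phases.

**Theorem 2 (All or nothing).**

*(a) For opaque patterns, $\|\mathcal X-\mathcal T\|_\infty\to0$ uniformly over all fixed points.*

*(b) For transparent patterns, suppose $\max_{x\notin\Omega}|\mathcal X^0(x)-g(x/N)|\to0$ with $g$ continuous. Then, up to errors tending to zero in $L^2(Q)$,*
$$R^+R^-g\ \le\ \mathcal X^\infty\ \le\ R^-R^+g.$$
*In particular, the limit is $R^-g$ if $g\ge f$, and $R^+g$ if $g\le f$. Zero filling gives the constant $\min f$.*

*(c) For transparent patterns, every measurable $u:Q\to[\min f,\max f]$ is an $L^2$ limit of fixed points.*

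By (4), no other function can be such a limit. We now locate the transition.

**Theorem 3 (Regular grids).** *Let $\lambda\le1/4$. Observe the frame and the sites of $m\mathbb Z^n$, where $m=o(N)$. Put*
$$\beta=\max_{y\in\mathbb R^{n-1}}\ \min_{z\in\mathbb Z^{n-1}}\rho(z-y,0).$$
*The patterns are opaque if $\limsup\beta m/\log N<1$, and transparent if $\liminf\beta m/\log N>1$.*

*Suppose $\beta m/\log N\to\alpha\in(0,1)$ and $f$ is $C^1$ and not constant. Then the largest error $\|\mathcal X-\mathcal T\|_\infty$ of a fixed point is $N^{\alpha-1+o(1)}$, and zero filling attains this exponent.*

For $n=2$, the set $K$ meets each axis in $[-\log(1+\lambda),-\log(1-\lambda)]$. By (5), the critical spacing is
$$m=\Big(\frac1{\log(1+\lambda)}+\frac1{|\log(1-\lambda)|}\Big)\log N .$$

For random patterns, let $G=\{z:\rho(-z)\le1\}$. Let $a_c\in(0,\infty)$ be the critical intensity of a Poisson process $\Pi$ on $\mathbb R^n$ for $\Pi+G$ to have an unbounded component.

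**Theorem 4 (Random patterns).** *Sample each site independently with probability $p$, where $pN^n\to\infty$, and add the frame. There is a finite $a_+=a_+(n,\lambda)$ such that, with the limits of Definition 4 taken in probability, the patterns are*

- *opaque if $\liminf p\log^nN>a_+$;*
- *transparent if $\limsup p\log^nN<s_\lambda^na_c$.*

*For $n=2$ one can take $a_+=a_c$. So for matrices and $\lambda\le1/4$, the transition is exactly at $p=a_c/\log^2N$.*

For $n=2$, comparing $G$ with discs gives $a_0r_-^2\le a_c\le a_0r_+^2$. Here $a_0$ is the critical intensity for unit discs, about $0.359$ by the simulations reported in [9].

Finally we return to the initialization proposed in [1]. Let $\mathcal W$ be a best positive rank-one approximation of $\boldsymbol 1_\Omega$. Weighted HOSVD multiplies $\mathcal T_\Omega$ entrywise by $\mathcal W^{(-1/2)}$, takes the rank-$\boldsymbol r$ truncated HOSVD, and multiplies by $\mathcal W^{(-1/2)}$ again. We compute it from the random samples, before adding the frame.

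**Corollary 1.** *In the transparent case of Theorem 4, let $p=N^{-o(1)}$. Suppose the mode-$k$ unfolding of $f$ has a gap after its $r_k$-th singular value for each $k$, and let $f_{\boldsymbol r}$ be the truncated HOSVD of $f$. Then Theorem 2(b) holds in probability for the weighted HOSVD initialization, with $g=f_{\boldsymbol r}$.*

*In particular, if $f$ has Tucker rank $\boldsymbol r$, this initialization recovers $f$, while zero filling returns $\min f$.*

## VI. Proofs

### A. Proof of Theorem 1

Let $K'$ be a convex body with $0$ in its interior whose support function $\Psi$ is smooth off the origin. Such bodies are dense in the Hausdorff metric. The ordinary gradient $\Psi'(z)$ lies on $\partial K'$, and the second derivatives are $O(1/|z|)$. Hence
$$Fe^{\Psi}(z)=e^{\Psi(z)}\big(H(\Psi'(z))+O(1/|z|)\big).\tag{6}$$
In the same way, $W(x)=e^{-\Psi(z-x)}$ satisfies $FW=W\big(H(\Psi'(z-x))+O(1/|z-x|)\big)$.

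*(a)* Choose $K'\subseteq s\operatorname{conv}K$ with $K$ in its interior. Then $\Psi\le s\rho$ and $H>0$ on $\partial K'$. So there are $\eta,\ell_0>0$ such that $L_bW\ge FW\ge\eta W$ when $|z-x|>\ell_0$.

Fix $z\in\Omega$ and take the walk in (4). The process $e^{-\eta t}W(Y_t)$ is a submartingale until $Y$ hits $\Omega$ or comes within $\ell_0$ of $z$. From there, $Y$ hits $\Omega$ in unit time with probability at least $c$. Since $W\le1$, optimizing over $z$ gives
$$\phi(x):=\mathbb E_xe^{-\eta\sigma}\ge c\,e^{-s\,d(x,\Omega)}.$$
By the Markov property,
$$\mathbb E_x\int_0^\sigma\phi(Y_t)\,dt=\mathbb E_x\int_0^\sigma e^{-\eta(\sigma-t)}dt\le1/\eta .$$
Each holding time has mean at least $1/(3n)$. So the exposure $E$ of the trajectory up to $\sigma$ has mean at most some $C_0$, from every starting site.

A single site contributes at most $1$. Restart the walk whenever it has gathered exposure more than $2C_0$. Markov's inequality then gives $\mathbb P(E>j(2C_0+1))\le2^{-j}$. If $|Y_\sigma-x|>\ell$, then $E\ge D$. Now apply (4).

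*(b)* By Lemma 2 we can choose $K'\supseteq sK$ with $H<0$ on $\partial K'$. For $\lambda\le1/4$ take $K'\subset\operatorname{int}K$, and otherwise take the ball of radius $sr_+$. By (6), $Fe^\Psi\le0$ outside a finite set $S\subset\mathbb Z^n$.

Choose a field $b$ on $\mathbb Z^n$ with $L_be^\Psi=Fe^\Psi$. Let $\Gamma(x)$ be the expected time that its walk spends in $S$ before hitting $0$. This is bounded, because from $S$ the walk hits $0$ in unit time with probability at least $c$. Also $L_b\Gamma=-\boldsymbol 1_S$ off $0$. For large $C_1$, the function $V=e^\Psi-1+C_1\Gamma$ therefore satisfies
$$V(0)=0,\qquad FV(z)\le0\ \text{ and }\ V(z)\ge c_1e^{s\rho(z)}\quad(z\ne0).$$

Let $\kappa(y)$ be the term indexed by $y$ in the sum in (b), and let $M(y)=\max\{t,\sup_k\mathcal X^k(y)\}$. The function
$$v=M(y)+c_1^{-1}\kappa(y)V(\cdot-y)$$
dominates $\mathcal X^0$. By induction it dominates every $\mathcal X^k$: observed entries do not move, the bound at $y$ holds by the definition of $M$, and Lemma 1 covers all other sites.

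Hence $M(y')\le M(y)+C\kappa(y)$ for each neighbor $y'$ of $y$. At the observed endpoint of $\gamma$ we have $M\le t+\kappa$. Summing along $\gamma$ proves (b). ∎

### B. Proof of Theorem 2

*(a)* Apply Theorem 1(a) with $\ell=\delta N$, and then let $\delta\to0$.

*(b)* We begin with a local bound.

**Claim.** *If $t>R^+g(\xi)$, there is a ball $B$ about $\xi$ such that $\mathcal X^\infty\le t+o(1)$ on $A_N\cap NB$. If also $f(\xi)<t$, this holds at all sites of $NB$.*

Choose a curve $\pi$ from $\xi$ to some $\zeta$, and $\delta>0$, so that $g<t$ on the closed $10\delta$-neighborhood of $\pi$ and $f<t$ on that of $\zeta$. Let $Z=\{\mathcal X^0>t\}$. For large $N$, the sites of $Z$ within $10\delta N$ of $N\pi$ belong to $\Omega$, and none is within $10\delta N$ of $N\zeta$.

Start at $x\in A_N$ within $\delta N$ of $N\xi$. Every site is within $o(N)$ of $A_N$. So we can follow $N\pi$ to its end, within distance $\delta N$, through a bounded number of sites of $A_N$ spaced at most $3\delta N$ apart. Join them by the paths of Definition 4, with loops erased. Then take a shortest path to the nearest sample.

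The resulting path has exposure to $Z$ at most $o(1)+CN^ne^{-c\delta N}$, and Theorem 1(b) gives the first assertion. If $f(\xi)<t$, shrink $\delta$ so that $Z$ also stays $10\delta N$ away from $N\xi$. Starting from any site of $NB$, we can then prepend a shortest path to $A_N$. This proves the Claim.

Now put $w=R^+g$, and let $t'>t>R^-w(\xi)$. We show that $\mathcal X^\infty\le t'+o(1)$ on $A_N$ near $N\xi$. If $w(\xi)\le t$, this is the Claim.

Otherwise, let $U$ be the component of $\{w>t\}$ containing $\xi$. We have $f\le t$ on $\overline U$, since otherwise a curve in $U$ would give $R^-w(\xi)>t$. On the boundary of $U$ relative to $Q$ we have $w=t$. By compactness and the second assertion of the Claim, $\mathcal X^\infty\le t'+o(1)$ at all sites near that boundary. The samples in $NU$ are at most $t$, so the maximum principle extends the bound to $NU$.

Compactness of $Q$ now gives the upper bound in (b). The lower bound follows by replacing all gray levels $u$ with $1-u$. If $g\ge f$, then $R^+g=g$, so the bounds squeeze $\mathcal X^\infty$ to $R^-g$. The case $g\le f$ is symmetric, and $R^+0=\min f$.

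*(c)* Fix $\varepsilon>0$. Shrink the cells of a fine grid slightly, to get disjoint closed cubes $Q_j$ covering all but measure $\varepsilon$ of $Q$. Approximate $u$ on them, within $\varepsilon$ in $L^2$, by constants $t_j\in[\min f,\max f]$.

If the grid is fine enough, continuity provides distinct interior points $\zeta_j$ outside the cubes with $|f(\zeta_j)-t_j|<\varepsilon$. Join each $Q_j$ to $\zeta_j$ by a polygonal arc avoiding the other cubes, points and arcs. This is possible because $n\ge2$, so the complement stays connected at each stage.

Let $g:Q\to[0,1]$ be continuous and equal to $t_j$ on $Q_j$ and its arc. Then $t_j-\varepsilon\le R^-g\le R^+g\le t_j+\varepsilon$ on $Q_j$. Both bounds in (b) lie between $R^-g$ and $R^+g$. Apply (b) and let $\varepsilon\to0$ slowly with $N$. ∎

### C. Proof of Theorem 3

If $z$ lies outside the box, the segment from a site $y$ to $z$ crosses the frame. So $d(y,\Omega)\le\rho(z-y)+O(1)$. For lower bounds on exposure, here and in the next proof, we may therefore extend the pattern beyond the box.

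A path of diameter $\ell\ge Cm$ meets at least $c\ell/m$ parallel hyperplanes $\{x_i\in m\mathbb Z\}$. On them $d(\cdot,\Omega)\le\beta m+O(1)$, since $\rho$ is invariant under permuting coordinates. Hence
$$E_s(\gamma,\Omega)\ge c\,\ell m^{-1}e^{-s\beta m}.$$
This proves opacity. With $\ell=N^{\alpha+\varepsilon}$ and $s$ near $1$, Theorem 1(a) also bounds every error by $CN^{\alpha-1+\varepsilon}$.

Conversely, let $y^*$ attain $\beta$. Take the lines parallel to $e_n$ through $m(y^*+\mathbb Z^{n-1})\times\{0\}$, rounded to sites. By (5), $d(\cdot,m\mathbb Z^n)\ge\beta m-O(1)$ on them. Call these lines, and their analogues in the other directions, *lanes*.

Let $A_N$ consist of the sites at distance at least $\sqrt m$ from $m\mathbb Z^n$ and at least $\sqrt{mN}$ from the frame. Join two of them by one lane in each direction. The transfers can be made in $O(m)$ steps at distance at least $c\sqrt m$ from the samples. The exposure is at most
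$$CNe^{-s\beta m}+Cme^{-c\sqrt m}+CNe^{-c\sqrt N},$$
which proves transparency.

For the lower bound on the error, let $\ell=\lfloor N^{\alpha-\varepsilon}\rfloor$ with $0<\varepsilon<\alpha$. Choose an interior point $\xi$ with $\partial_if(\xi)\neq0$, and a site $x$ near $N\xi$ on a lane parallel to $e_i$. Follow the lane downhill for $2\ell$ steps, and then go to the nearest sample. Let $t$ be the value of $\mathcal T$ after $\ell$ steps, so that $\mathcal T(x)-t\ge c\ell/N$.

For zero filling, $(\mathcal X^0(z)-t)_+$ vanishes off $\Omega$, and it is at most $C(\ell+|z-y|)/N$ for $y$ on the path. It also vanishes within $c\ell$ of the last $O(m)$ sites. For $s$ near $1$, Theorem 1(b) gives
$$\mathcal X^\infty(x)-t\le C\ell^2N^{-1}e^{-s\beta m}+Cme^{-c\ell}=o(\ell/N).$$
So the error is at least $cN^{\alpha-1-\varepsilon}$. ∎

### D. Proof of Theorem 4

The grain $G$ is not a disc, so we first prove the planar fact that we need.

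**Lemma 3.** *Let $n=2$ and let $\Pi$ have intensity $a>a_c$. As $L\to\infty$, with probability tending to one, every curve from $[-L,L]^2$ to the outside of $[-3L,3L]^2$ meets $\Pi+G$.*

*Proof.* Two translates of $G$ meet exactly when their centers differ by an element of $G-G$. Choose $a'<a$ and $t<1$ with $a't^2>a_c$. Choose a convex polygon $S=-S$ with $t(G-G)\subset\operatorname{int}2S$ and $2S\subset\operatorname{int}(G-G)$.

Call $z\in\delta\mathbb Z^2$ open if its cell contains a Poisson point, and let $O$ be the union of the sets $z+S$ over open $z$. Let $q'<q$ be the probabilities of being open at intensities $a'$ and $a$. For small $\delta$, the polygon $S$ contains a cell and $O$ percolates at $q'$. Moreover, every circuit in $O$ is followed at bounded distance by a closed curve in $\Pi+G$. By planar duality and a union bound, it suffices to prove exponential decay of connections in $O^c$ at $q$.

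*Step 1: $O^c$ does not percolate at $q'$.* We use Zhang's argument, in the form given in [10]. Suppose it does. For an arc $I$ of a large circle about $0$, let $\alpha(I)$ be the probability that $O$ does not join $I$ to infinity outside the circle. Define $\alpha^*(I)$ likewise for $O^c$.

Both quantities tend to zero for the whole circle and are unchanged by $I\mapsto-I$. By Harris's inequality, both are supermultiplicative under unions. So for every splitting of a half-circle into arcs $I,J$,
$$\alpha(I)\alpha(J)\le\varepsilon,\qquad\alpha^*(I)\alpha^*(J)\le\varepsilon,$$
where $\varepsilon\to0$ as the radius grows. Arcs of length at most $1$ have $\alpha\ge c$. Lengthen $I$ by unit steps until $\alpha(I)\le\sqrt\varepsilon$. Then $\alpha(I)\ge c\sqrt\varepsilon$, so $\alpha(J)\le\sqrt\varepsilon/c$. One of the two arcs, say $J$, also has $\alpha^*\le\sqrt\varepsilon$.

With positive probability, therefore, $O$ joins both $\pm I$ to infinity and $O^c$ joins both $\pm J$ to infinity. Close the finitely many sites whose polygons meet the disc. This leaves two unbounded components of $O$. But the components of $O$ are the clusters of independent site percolation on a Cayley graph of $\mathbb Z^2$, where the infinite cluster is almost surely unique [12].

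*Step 2: exponential decay at $q$.* We follow [11]. Rescale so that $\delta=1$. Let $\theta_k$ be the probability that $O^c$ joins the cell of $0$ to $\partial[-k,k]^2$, with $\theta_0=1$, and let $\Sigma_k=\sum_{j<k}\theta_j$.

Decide this event by exploring the components of $O^c\cap[-k,k]^2$ that meet $\partial[-j,j]^2$, for a uniformly random $j\in[k]$. A site is examined only if a cell at bounded distance from it meets this boundary or is joined to it in $O^c$. That has probability at most $C\Sigma_k/k$.

The OSSS inequality [11, Theorem 1.1] bounds the variance of a monotone event by the largest examination probability times the sum of its absolute covariances with the sites. Also $1-\theta_k\ge q'$ at parameters in $[q',1)$. On this interval Russo's formula therefore gives
$$-\theta_k'\ge c\,k\,\theta_k/\Sigma_k.$$
By [11, Lemma 3.1], such an inequality yields a parameter below which $\lim_k\theta_k>0$ and above which $\theta_k$ decays exponentially. Step 1 forces that parameter to be $q'$. ∎

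*Proof of Theorem 4.* Realize the random samples as the sites whose cells contain a point of a Poisson process, and divide all lengths by $\log N$. By monotone coupling, we may compare this process with a process $\Pi$ of fixed intensity $a$.

*Opacity.* Fix $r<1$ and tile space by cubes of side $2L$, where $L\ge\operatorname{diam}G$. Call a cube good if every curve from it to the outside of the concentric cube of side $6L$ meets $\Pi+rG$. These events have a dependence range of a bounded number of cubes.

A cube is good with probability as close to one as we like if $a$ is large. For $n=2$ and any $a>a_c$ the same holds by Lemma 3 and scaling, with $ar^2>a_c$ and $L$ large.

There are at most $C^k$ connected sets of $k$ cubes containing a given cube. If half of such a set is bad, it contains $ck$ independent bad cubes. By a union bound, with probability tending to one, every connected set of $k\ge\log^2N$ cubes meeting the box is at least half good.

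A path of diameter $\delta N$ in the original units thus has at least $c\delta N/\log N$ sites with $d(\cdot,\Omega)\le r\log N+O(1)$. Its exposure tends to infinity for $1<s<1/r$.

*Transparency.* Choose $s<s_\lambda$ and $r>1/s$ with $ar^n<a_c$. Let $O$ be the union of the grains $rG$ at the points of $\Pi$ in the box, and let $U_\infty$ be the unbounded component of $O^c$. For bounded grains below the critical intensity, the diameter of the cluster of a typical grain has an exponential tail [9, Theorem 3.1]. So, with probability tending to one, all components of $O$ have diameter at most $D=\log^2N$.

Any $x',y'\in U_\infty$ are then joined in $O^c$ within the open $(D+1)$-neighborhood $U$ of the segment $[x',y']$. Suppose not. Since $U$ is convex, the Phragmén–Brouwer theorem gives a single component of $O\cap U$ that separates them in $U$. It meets the segment, so it lies within distance $D$ of it. It therefore separates $x'$ or $y'$ from infinity, a contradiction.

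Put $\ell=\log^{1/4}N$. Let $A_N$ consist of the sites $x$ at least $\sqrt N$ original units from the frame for which the segment $[x,x+\ell e_1]$

- stays at distance at least $\ell^{-2}$ from $\Pi$, and
- meets $U_\infty$.

The first condition fails with probability $O(1/\ell)$. If the second fails, the segment lies in one component of $O$ with its holes filled. That component has some diameter $j\ge\ell$ and is within $j$ of $x$. This has probability at most $\sum_{j\ge\ell-1}Cj^ne^{-cj}=o(1)$. Hence $|A_N|/N^n\to1$ in probability.

Join two sites of $A_N$ by their segments and a curve as above. Return to the original units, round to a lattice path and erase loops. The curve contributes at most $N\log^CN$ sites, each with $d(\cdot,\Omega)\ge r\log N-O(1)$. The total exposure is at most
$$CN^{1-sr}\log^CN+C(\log N)^{5/4}e^{-c\sqrt{\log N}}\longrightarrow0.\qquad∎$$

### E. Proof of Corollary 1

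It suffices to show that weighted HOSVD tends to $f_{\boldsymbol r}$ uniformly. We view unfoldings as integral operators on $L^2$. Write $o_*$ for a quantity that is $O(N^{-c})$ with probability tending to one, so that $o_*/p=o_*$.

For a bounded deterministic tensor $\mathcal B$, the tensor $(p^{-1}\boldsymbol 1_\Omega-1)\mathcal B$ has independent centered entries. By Hoeffding's inequality and a net argument, its unfoldings have operator norm $O(p^{-1}N^{-1/2})$. By Hoeffding's inequality again, all their rows have inner product $o_*$ with any given deterministic unit vector.

Let $\kappa\,w_1\otimes\dots\otimes w_n$ be a best rank-one approximation of $\boldsymbol 1_\Omega/p$, with nonnegative unit factors. The case $\mathcal B=1$ gives $\kappa=1+o_*$ and $\|w_i-1\|_2=o_*$. Stationarity then gives, uniformly in $\xi$,
$$\kappa w_1(\xi)=\langle p^{-1}\boldsymbol 1_\Omega(\xi,\cdot),w_2\otimes\dots\otimes w_n\rangle=1+o_*,$$
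and likewise in the other modes. Hence $\mathcal W=p(1+o_*)$ entrywise.

The estimate is therefore $(1+o_*)\widehat P\mathcal Y$. Here $\mathcal Y=\mathcal T_\Omega/p+o_*$ entrywise, and $\widehat P=\bigotimes_k\widehat P_k$ is the HOSVD projection of $\mathcal Y$. Let $P$ be that of $\mathcal T$.

Let $\widehat M_k,M_k$ be the pseudoinverses of the rank-$r_k$ truncations of $\mathcal Y_{(k)},\mathcal T_{(k)}$. The gap gives $\|M_k\|=O(1)$ and $\|\widehat M_k-M_k\|=o_*$. Now
$$\widehat P_k-P_k=\mathcal Y_{(k)}(\widehat M_k-M_k)+(\mathcal Y-\mathcal T)_{(k)}M_k .$$
The rows of $\mathcal Y_{(k)}$ have norm $O(1/p)$, and $M_k$ is deterministic of rank $r_k$. So $\|\widehat P-P\|_{L^2\to L^\infty}=o_*$, while $\|P\|_{L^2\to L^\infty}=O(1)$. Also
$$\|\widehat P\mathcal Y-P\mathcal T\|_2\le\sqrt{r_1}\,\|(\mathcal Y-\mathcal T)_{(1)}\|+\|\widehat P-P\|=o_*.$$
It follows that
$$\widehat P\mathcal Y-P\mathcal T=\widehat P(\widehat P\mathcal Y-P\mathcal T)+(\widehat P-P)P\mathcal T$$
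tends to zero uniformly. The same identities, with $(\mathcal T,f)$ in place of $(\mathcal Y,\mathcal T)$, show that $P\mathcal T\to f_{\boldsymbol r}$ uniformly. ∎

## VII. Discussion

The experiments in [1] use sampling rates between 10% and 80%. Any fixed rate is opaque as $N\to\infty$, so Theorem 2(a) supports the use of their algorithm in that regime, from any initialization.

Below the transition, the second stage can leave the error of the first almost untouched. For example, if $f$ and $g$ increase in every coordinate, both bounds in Theorem 2(b) equal $g$ clipped to $[\min f,\max f]$. The exact anisotropic TV minimizer, in contrast, remains consistent for Lipschitz $f$ down to the much smaller rates of [3].

Some cases remain open. For random patterns with $n\ge3$ or $1/4<\lambda<1$, we have located the transition only up to a constant factor. We have not determined the output at the transition itself, or where the two bounds in Theorem 2(b) differ. Our statements about fixed points apply to (1) as printed, while those about iterates use the cap in (3).
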